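# Staring at Collisions: Near-Optimal Sampling Below the Minimum Threshold for Influence Maximization in Saturated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence Maximization* (IM) asks for $k$ seeds of maximum expected spread $\mathsf{OPT}_k$ in a network of $n$ nodes. The leading algorithms draw random reverse reachable (RR) sets until they can certify a solution. Nguyen, Thai and Dinh showed that, under mild range conditions, their algorithm D-SSA stops within a constant factor of a *type-2 minimum threshold*. Under these conditions the threshold is $\Omega(k/\mu)$ on every graph, where $\mu=\mathsf{OPT}_k/n$. We ask how far below it an algorithm can go.

We give a stopping rule that counts collisions among uncovered RR sets. It keeps the $(1-1/e-\epsilon)$ guarantee on all graphs. If some $s$ seeds leave few $t$-wise collisions, a property we call *$(s,t)$-saturation*, it stops after $\tilde O(k^{1-1/t}s^{1/t}/\mu)$ RR sets, for fixed $t\ge2$ and $k/s$ at least polylogarithmic. Under Independent Cascade, we prove a lower bound on this class that matches up to logarithmic factors. It holds for every algorithm that sees only RR sets and is correct on all graphs. A similar lower bound holds for every profile of individual influences, up to polylogarithmic distortion of the profile. Finally, an algorithm that is correct for all distributions of RR sets needs $\Omega(\sqrt k/\mu)$ of them on *every* graph with $\mu\le1/4$. Our rule attains this bound, up to logarithmic factors, in a supercritical mean-field model.

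## 1. Introduction

A viral marketing campaign recruits a few users and relies on them to reach many more. Kempe et al. [2] cast the choice of these users as the Influence Maximization problem and gave a greedy $(1-1/e-\epsilon)$-approximation. Scalable methods with this guarantee use the Reverse Influence Sampling (RIS) of Borgs et al. [3]. They draw RR sets and run greedy maximum coverage on them, so the central question is when to stop drawing.

TIM [4] and IMM [5] aim at a worst-case sample size. Nguyen, Thai and Dinh [1] instead attach to each graph a *type-2 minimum threshold*: the least sample size at which the estimated influences of the greedy solution and of an optimal solution can both be trusted. Their algorithm D-SSA meets this threshold within a constant factor. The later OPIM-C [7] stops sooner by using a sharper upper bound on $\mathsf{OPT}_k$.

Both algorithms bound the true optimum by the optimum on the sample. Greedy can always cover $k$ sampled RR sets, one per seed, even if those seeds are worthless. Such a bound is therefore of no use before about $k/\mu$ RR sets have been drawn. This is so even when a few seeds achieve nearly all the attainable influence, a situation like the flattening influence curves reported in [1].

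In this paper we get past this barrier and determine how far one can go. Suppose that $k$ nodes could add substantial influence to the current solution. By the birthday paradox, uncovered RR sets would then share nodes long before most of those $k$ nodes had been seen. The absence of such collisions is thus a certificate. Our contributions are as follows.

- **An algorithm.** C-SSA adds a collision test to D-SSA. It is correct on every graph and never draws more RR sets than D-SSA run with failure probability $\delta/2$. On $(s,t)$-saturated graphs, with $t$ fixed and $k/s$ at least polylogarithmic, it draws $\tilde O(k^{1-1/t}s^{1/t}/\mu)$ RR sets. It knows neither $s$ nor $t$, and the bound does not depend on $\epsilon$ (Theorems 1 and 2).
- **A matching lower bound.** Every RIS algorithm that is correct on all Independent Cascade graphs needs $\Omega\big(k^{1-1/t}s^{1/t}/(\mu\log 2s)\big)$ RR sets on some $(s,t)$-saturated graph. This holds with unlimited computation, and even for a $1/3$-approximation (Theorem 3).
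- **A dichotomy for every influence profile.** Take any graph, $k$ at least polylogarithmic, and a target $M\le k^{1-\Omega(1)}$. Either C-SSA stops within $\tilde O(M/\mu)$ RR sets, or every such algorithm needs $\tilde\Omega(M/\mu)$ on a graph whose individual influences are no larger, up to polylogarithmic factors (Theorem 4).
- **A floor on every graph.** If $\mu\le1/4$, every algorithm that is correct for all distributions of RR sets needs $\Omega(\sqrt k/\mu)$ of them (Theorem 5). In a supercritical mean-field model, the true minimum for such algorithms is $\tilde\Theta(\sqrt k)$, whereas the type-2 threshold is $\Omega(k)$ (Corollary 1).

The results concern numbers of samples. We do not improve the worst case over all graphs, we have not optimized constants, and we report no experiments.

**Related works.** Huang et al. [6] found gaps in the conference version of [1], and we use the revised version. The closest work is OPIM-C [7], which bounds $\mathsf{OPT}_k$ through marginal coverages on the sample. Balkanski et al. [13] give instance-specific upper bounds for submodular maximization. Applied to a sample, any such bound is at least the empirical optimum, so the barrier above applies to it.

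Other work lowers the cost of sampling by skipping singleton RR sets [9] or by halting reverse searches early [8]. Seddighin [10] and Zhang [11] use direct access to the graph to obtain running times that are nearly linear for every $k$. Kehne [12] proves a worst-case sample lower bound for near-optimal maximum coverage. We know of no earlier RIS stopping rule that certifies its output from $o(k/\mu)$ RR sets when $\mu\le1/4$ and a constant fraction of RR sets are uncovered non-singletons.

Our tools come from distribution testing. Collision counting is used there to test uniformity [14, 15]. The exponent $1-1/t$ appears in the estimation of Rényi entropy of order $t$ [16], and treating heavy items separately goes back to Batu et al. [17]. Our main lower bound uses the moment-matching method of [18, 19, 20]. What we add is a certificate for overlapping sets, an analysis showing that ordinary greedy removes the heavy part, and the tight tradeoff between $k$, $s$ and $t$.

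**Organization.** Section 2 fixes the model. Section 3 proves the barrier and defines saturation. Section 4 presents C-SSA, and Section 5 analyzes it. Section 6 gives the lower bounds, and Section 7 concludes. Longer proofs are in the appendix.

## 2. Models and Problem Definition

### 2.1 Propagation Models

A network is a directed graph $G=(V,E,w)$ with $n$ nodes and edge weights in $[0,1]$. In the *Independent Cascade* (IC) model, each edge is live independently with probability equal to its weight. In the *Linear Threshold* (LT) model, each node keeps at most one incoming edge, chosen according to the weights. The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. Our upper bounds hold in both models. The graphs in Theorems 3 and 4 are IC graphs.

An *RR set* $R$ consists of the nodes that reach a uniformly random *source* along live edges. By [3],
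$$f(S):=\Pr[R\cap S\neq\emptyset]=\mathbb I(S)/n .$$
We say that $S$ *covers* $R$ if they intersect, and otherwise that $R$ *avoids* $S$.

| Notation | Description |
|---|---|
| $\mathsf{OPT}_k$, $S_k^*$ | Maximum influence of $k$ nodes, and a set attaining it |
| $\mu$ | $\mathsf{OPT}_k/n$, which is at least $k/n$ |
| $\mathrm{Cov}_{\mathcal R}(S)$ | Number of RR sets in $\mathcal R$ covered by $S$ |
| $\hat{\mathbb I}(S)$ | $n\,\mathrm{Cov}_{\mathcal R}(S)/\lvert\mathcal R\rvert$ |
| $\hat S_k$ | Output of greedy maximum coverage on $\mathcal R$ |
| $v_1,v_2,\dots$ | The nodes in decreasing order of individual influence $\mathbb I(v)$ |
| $\beta$ | The constant $10^{-3}$ |
| $\tilde O,\tilde\Omega,\tilde\Theta$ | Hide factors polylogarithmic in $n/\delta$ |

### 2.2 Problem Definition

**Definition 1 (RIS algorithm).** An RIS algorithm is given $V$, $k$, $\epsilon$ and $\delta$. It draws independent RR sets together with their sources, stops when it chooses, and returns at most $k$ nodes. It has no other access to the edges.

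The algorithm is *reliable* if, on every IC graph, its output has influence at least $\mathsf{OPT}_k/3$ with probability at least $0.9$. It is *distribution-free* if it has this guarantee, for the objective $f$, under every distribution of nonempty subsets of $V$ with a marked element.

An algorithm with the usual $(1-1/e-\epsilon)$ guarantee is reliable when $\epsilon\le1/4$ and $\delta\le0.1$. For these parameters, D-SSA and C-SSA are also distribution-free. Their analyses use only the independence of the samples and the bound $\mu\ge k/n$.

## 3. Limits of the RIS Thresholds

### 3.1 Preliminaries

We use two standard Chernoff bounds. If $X$ is binomial, $m\ge\mathbb EX$ and $0<\theta<1$, then
$$\Pr[X\ge 3m/2]\le e^{-m/10},\qquad \Pr[X\le(1-\theta)\mathbb EX]\le e^{-\theta^2\mathbb EX/2}.\tag{1}$$

The type-2 minimum threshold $N^{(2)}_{min}(\epsilon,\delta)$ of [1] is the least number of RR sets that ensures
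$$\Pr[\hat{\mathbb I}(\hat S_k)\le(1+\epsilon_a)\mathbb I(\hat S_k)]\ge1-\delta_a,\qquad \Pr[\hat{\mathbb I}(S_k^*)\ge(1-\epsilon_b)\mathsf{OPT}_k]\ge1-\delta_b .$$
The minimum is taken over positive parameters with $(1-\frac1e)\frac{\epsilon_a+\epsilon_b}{1+\epsilon_a}=\epsilon$ and $\delta_a+\delta_b=\delta$. A union bound over seed sets shows that it is $O\big((k\log n+\log\frac1\delta)/(\epsilon^2\mu)\big)$.

### 3.2 A Barrier Linear in $k$

The hypotheses of the next lemma are among the range conditions of [1].

**Lemma 1.** *If $\epsilon\le1/4$ and $\mu\le1/2$, then $N^{(2)}_{min}(\epsilon,\delta)\ge0.6\,k/\mu$.*

*Proof.* RR sets are nonempty, so greedy covers at least $\min(k,N)$ out of $N$. The constraint on the parameters gives $1/(1+\epsilon_a)\ge1-\epsilon/(1-1/e)\ge0.6$. The first condition can therefore hold only if $\min(k,N)/N\le\mu/0.6<1$. ∎

The same argument applies to any rule that stops only when $\mathbb I(\hat S_k)\ge\frac13\max_{|S|=k}\hat{\mathbb I}(S)$. If $\mu<1/3$, such a rule needs $k/(3\mu)$ RR sets. This includes OPIM-C with $\epsilon\le1/4$, whenever its confidence bounds hold.

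### 3.3 Saturated Networks

A *$t$-collision* is a group of $t$ sampled RR sets with a common node. Let $\kappa_t(S)$ be the probability that $t$ independent RR sets all avoid $S$ and form a $t$-collision.

**Definition 2 (Saturation).** For integers $s\ge1$ and $t\ge2$, a graph is *$(s,t)$-saturated* for the budget $k$ if some set $S_0$ of at most $s$ nodes satisfies $\kappa_t(S_0)\le k(\beta\mu/k)^t$.

A union bound over the common node gives a sufficient condition that involves only individual influences:
$$\sum_{i>s}\mathbb I(v_i)^t\le k\,(\beta\,\mathsf{OPT}_k/k)^t.\tag{2}$$

Saturation arises both from heavy-tailed influence and from supercritical diffusion.

**Lemma 2.**

*(a) Suppose that $\mathbb I(v_i)\le 1+A\,\mathsf{OPT}_k\,i^{-\alpha}$ for all $i$, with constants $A$ and $\alpha>1$, and that $k\le\beta^2\mu^2n/4$. Then $G$ is $(s,2)$-saturated with $s=O(k^{1/(2\alpha-1)})$.*

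*(b) Let $G$ be an IC graph with symmetric weights. Suppose that $\Pr[\ell<|R|<\theta n]\le1/n$ for every fixed source, and that $k\le\beta^2\mu^2n/(\ell+2)^2$. Then $G$ is $(\lceil2\theta^{-1}\ln n\rceil,2)$-saturated.*

## 4. Collision Stop-and-Stare Algorithm (C-SSA)

C-SSA follows the pattern of [1]. At exponentially spaced check points, it runs greedy on half of the samples and examines the result on the other half. The examination is what differs. Define
$$L=\Big\lceil\ln\frac{2n^2}{\delta}\Big\rceil,\qquad \lambda_t(w)=\Big(\frac{17\,t!\,w}{k}\Big)^{1/t}.$$

> **Algorithm 1: C-SSA**
>
> Run D-SSA$(\epsilon,\delta/2)$ and the loop below on one stream $R_1,R_2,\dots$ of RR sets. Return the answer of whichever stops first.
>
> 1. **for** $N=2,4,8,\dots$ with $N\le n^2$ **do**
> 2. &emsp; $\mathcal R\leftarrow(R_1,\dots,R_N)$ and $\mathcal R^c\leftarrow(R_{N+1},\dots,R_{2N})$
> 3. &emsp; $\hat S_k\leftarrow$ greedy maximum coverage on $\mathcal R$
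> 4. &emsp; **for** each $t\ge2$ with $17\,t!\le k$ **do**
> 5. &emsp;&emsp; $W_t\leftarrow$ size of a maximal family of disjoint $t$-collisions among the members of $\mathcal R^c$ that avoid $\hat S_k$
> 6. &emsp;&emsp; $\lambda\leftarrow\lambda_t(tW_t+L)$
> 7. &emsp;&emsp; **if** $\lambda\le1$ and $\mathrm{Cov}_{\mathcal R^c}(\hat S_k)\ge6k\lambda$ **then return** $\hat S_k$

**Counting collisions.** Two collisions are *disjoint* if they use different samples. For Line 5, scan the nodes. At each node, form as many groups of $t$ as possible from the unused, uncovered samples that contain it. This takes time linear in $n$ and the total size of $\mathcal R^c$, and there are fewer than $\log_2n$ values of $t$. By maximality, no family of disjoint $t$-collisions among these samples has more than $tW_t$ members.

**Stopping condition.** When $\lambda\le1$, the quantity $2k\lambda/N$ is an upper confidence bound on what an optimal solution can add to $f(\hat S_k)$. Line 7 checks that this is small compared with $f(\hat S_k)$.

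## 5. C-SSA Theoretical Analysis

### 5.1 Approximation Guarantee

The first step is a birthday bound. It makes no assumption on how influence is divided among the optimal seeds.

**Lemma 3.** *Fix $S\subseteq V$, and let $\rho$ be the probability that an RR set avoids $S$ and is covered by $S_k^*$. Let $w\ge1$ be an integer with $\lambda_t(w)\le1$ and $N\rho\ge2k\lambda_t(w)$. With probability at least $1-e^{-w}$, a sample of $N$ RR sets contains $w$ disjoint $t$-collisions whose members avoid $S$.*

**Theorem 1.** *On every graph, C-SSA returns a $(1-1/e-\epsilon)$-approximate solution with probability at least $1-\delta$. The probability that Line 7 returns a set with influence below $\frac23\mathsf{OPT}_k$ is at most $\delta/2$.*

### 5.2 Going Below the Type-2 Minimum Threshold

Greedy need not select any node of the set $S_0$ in Definition 2. We show that it nevertheless covers nearly everything that $S_0$ covers. Apart from the few collisions that avoid $S_0$, a node gains at most $t-1$ from samples that avoid $S_0$. Such samples therefore cannot distract greedy for long.

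**Theorem 2.** *Let $G$ be $(s,t)$-saturated, let $H=\lceil2s\ln n\rceil\ln n+L$, and suppose that $k\ge2\cdot88^t\,t!\,H$. With probability at least $1-\delta$, C-SSA draws at most*
$$4000\,t\;k^{1-1/t}H^{1/t}/\mu$$
*RR sets.*

By Lemma 1, for fixed $t$ and under the range conditions, this is below the type-2 threshold by a factor $\tilde\Omega((k/s)^{1/t})$. For the power laws of Lemma 2(a), the count is $\tilde O(k^{\alpha/(2\alpha-1)}/\mu)$ once $k$ exceeds a suitable power of $\log(n/\delta)$.

## 6. Lower Bounds

In this section, $k_0$ and $c>0$ are absolute constants. The constants $C_t$ and $C_\tau$ are sufficiently large and depend only on their subscripts. Algorithms may use unlimited computation.

### 6.1 A Hard Family

In our hard graphs, a few *heavy* nodes are responsible for collisions of order $t$ and higher. Many *light* nodes account for the lower orders. Together they imitate $k$ hidden nodes of large joint influence. A *star* is a node with weight-one edges to its own private leaves.

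**Lemma 4.** *Let $t\ge2$ and $k\ge k_0$. Let $s\in[1,k]$ and $\gamma\in(0,10^{-5}t^{-t-1}]$ be real, and put $K=\lceil12kt\gamma^{1-t}\rceil$ and $m=\lceil\ln2s\rceil$. Let $F$ be a union of at most $k$ disjoint stars with $Q\ge k$ nodes in all, and let $n\ge21Q+K$.*

*For every reliable algorithm there is an IC graph on $n$ nodes, consisting of $F$, of $K$ candidate nodes, and of nodes of influence $1$, with the following properties.*

*(a) $Q\le\mathsf{OPT}_k\le3Q$, and no edge joins $F$ to the rest of the graph.*

*(b) Fewer than $s$ candidates are heavy, and these have influence at most $1+2\cdot10^6m^2(k/s)^{1/t}Q/k$. The other candidates have influence at most $1+20t\gamma Q/k$.*

*(c) With probability at least $0.8$, the algorithm draws more than $\dfrac{c\,k^{1-1/t}s^{1/t}}{\ln 2s}\cdot\dfrac nQ$ RR sets.*

It follows that Theorem 2 has the right dependence on $k$, $s$ and $\mu$.

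**Theorem 3.** *Let $t\ge2$, $k\ge k_0$, $1\le s\le k$ and $\varrho\ge22$ be integers. For every reliable algorithm there is an $(s,t)$-saturated IC graph with $n\le C_t\varrho^2k$ and $1/\varrho\le\mu\le3/\varrho$ on which, with probability at least $0.8$, the algorithm draws more than*
$$\frac{c\,k^{1-1/t}s^{1/t}}{\mu\,\ln 2s}$$
*RR sets.*

### 6.2 Optimality for Every Influence Profile

Some other feature of the individual influences might allow a saving that Definition 2 overlooks. We rule this out, up to polylogarithmic distortion. Let $n_G(x)$ be the number of nodes of $G$ with influence at least $x$. Say that $G'$ is *$r$-dominated* by $G$ if $n_{G'}(rx)\le r\,n_G(x)$ for all $x>0$.

**Theorem 4.** *Fix an integer $\tau\ge2$. Let $G$ be any graph, let $k\ge(C_\tau\ln n)^\tau$ and $\delta=1/n$, and let $1\le M\le k^{1-1/\tau}$. At least one of the following holds.*

*(i) Condition (2) holds for some $s,t$ with $k^{1-1/t}s^{1/t}\le M$. With probability at least $1-\delta$, C-SSA stops on $G$ within $O_\tau(M\log n/\mu)$ RR sets.*

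*(ii) For every reliable algorithm there is an IC graph $G'$ that is $(C_\tau\ln^2n)$-dominated by $G$ and has $\mathsf{OPT}_k(G)\le\mathsf{OPT}_k(G')\le6\,\mathsf{OPT}_k(G)$, on which the algorithm draws $\Omega(M/(\mu\log k))$ RR sets with probability at least $0.8$.*

*In both cases $\mu$ refers to $G$.*

### 6.3 A Square-Root Floor on Every Graph

For distribution-free algorithms, there is a lower bound on the given graph itself. It holds even if the algorithm was designed for that graph.

**Theorem 5.** *Let $k\ge k_0$, and let $G$ be any graph with $\mu\le1/4$. With probability at least $0.8$, any distribution-free algorithm draws more than $\sqrt k/(200\mu)$ RR sets on $G$.*

For fixed $\epsilon$, such an algorithm therefore never improves on the type-2 threshold by more than a factor $\tilde O(\sqrt k)$ when $\mu\le1/4$. This factor is attained in a classical epidemic model.

**Corollary 1.** *Fix $d\in(1,1.1]$ and $\epsilon\le1/4$. Let $G$ be the complete IC graph with all weights $d/n$. Let $\delta=1/n$ and $\ln^4n\le k\le n/\ln^3n$. For all large $n$:*

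- *the type-2 minimum threshold is $\Omega(k)$;*
- *C-SSA draws $O(\sqrt k\,\log^{3/2}n)$ RR sets with probability at least $1-1/n$;*
- *every distribution-free algorithm draws $\Omega(\sqrt k)$ RR sets with probability at least $0.8$.*

*Proof.* An RR set is distributed as the component of its source in the random graph $G(n,d/n)$. We use the standard description of the supercritical phase (see [21]). There are $\ell=O(\log n)$ and a constant $\theta>0$ such that $\Pr[\ell<|R|<\theta n]\le1/n$. Moreover, $\Pr[|R|>\ell]$ tends to the positive root $\zeta$ of $\zeta=1-e^{-d\zeta}$, and $\zeta<0.18$.

By symmetry, $\theta\zeta-o(1)\le\mu\le\zeta+k\ell/n+o(1)\le1/4$. Lemma 2(b) shows that $G$ is $(O(\log n),2)$-saturated, so $H=O(\log^3n)$. Now apply Lemma 1, Theorem 2 and Theorem 5. ∎

## 7. Conclusion

The type-2 minimum threshold measures when the sample optimum can be trusted. A solution can be certified polynomially earlier. On $(s,t)$-saturated graphs, with $t$ fixed and $k/s$ at least polylogarithmic, the optimal number of RR sets is $\tilde\Theta(k^{1-1/t}s^{1/t}/\mu)$. One added test attains it without knowing $s$ or $t$. It remains open to close the logarithmic gaps, to prove Theorem 3 for the LT model, and to reduce the constants enough for practical use.

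## Appendix

### Proof of Lemma 2

(a) We have $\sum_{i>s}\mathbb I(v_i)^2\le2n+2A^2\,\mathsf{OPT}_k^2\,s^{1-2\alpha}$. The first term is at most $\beta^2\mathsf{OPT}_k^2/(2k)$ by the bound on $k$. So is the second, once $s^{2\alpha-1}\ge4A^2k/\beta^2$. Hence (2) holds.

(b) A reverse search needs to examine each pair of nodes in at most one direction. With symmetric weights, the RR set of a source $v$ is therefore distributed as the cluster $C(v)$ in undirected bond percolation. Since $y\in C(v)$ if and only if $v\in C(y)$,
$$\Pr[y\in R,\ R\cap S=\emptyset]=\frac1n\,\mathbb E\big[\,|C(y)|\,\mathbf 1\{C(y)\cap S=\emptyset\}\big]\le\frac{\ell+1}{n}+e_y(S),$$
where $e_y(S)=\Pr[\,|C(y)|\ge\theta n,\ C(y)\cap S=\emptyset\,]$.

Let $S$ consist of $s=\lceil2\theta^{-1}\ln n\rceil$ independent uniform nodes. Then $\mathbb E\sum_ye_y(S)\le ne^{-\theta s}\le1/n$, so some $S_0$ has $e_y(S_0)\le1/n$ for all $y$. A union bound over the common node gives $\kappa_2(S_0)\le(\ell+2)^2/n\le\beta^2\mu^2/k$. ∎

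### Proof of Lemma 3

Put $\lambda=\lambda_t(w)$. First draw a $\mathrm{Poisson}(N)$ number of RR sets. Assign each one that avoids $S$ and is covered by $S_k^*$ to the first node of $S_k^*$ that it contains. The $k$ resulting groups have independent Poisson sizes, whose means sum to $N\rho\ge2k\lambda$.

By random thinning, split each group into independent $\mathrm{Poisson}(\lambda)$ pieces and a remainder of mean less than $\lambda$. This gives at least $k$ pieces. As $\lambda\le1$, each piece has $t$ or more members with probability at least $\lambda^t/(e\,t!)\ge6w/k$. Different pieces of this kind give disjoint $t$-collisions. By (1), there are fewer than $w$ of them with probability at most $e^{-25w/12}$.

The probability of having fewer than $w$ disjoint collisions is non-increasing in the number of RR sets, and $\Pr[\mathrm{Poisson}(N)\le N]\ge1/2$. With exactly $N$ RR sets, it is therefore at most $2e^{-25w/12}\le e^{-w}$. ∎

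### Proof of Theorem 1

Fix a check point $N$ and condition on $\mathcal R$. This determines $S=\hat S_k$ and the probability $\rho$ of Lemma 3, while $\mathcal R^c$ remains an independent sample. We bound two kinds of bad events.

*Too few collisions.* For a given $t$, the bad event is that $w=tW_t+L$ satisfies both $\lambda_t(w)\le1$ and $2k\lambda_t(w)\le N\rho$. Let $w^*$ be the largest nonnegative integer satisfying these two inequalities. It does not depend on $\mathcal R^c$. The bad event requires $w^*\ge L$ and $tW_t<w^*$. In that case there are no $w^*$ disjoint $t$-collisions avoiding $S$. By Lemma 3, its probability is at most $e^{-w^*}\le e^{-L}$.

*Too much coverage.* By (1), the event $\mathrm{Cov}_{\mathcal R^c}(S)\ge\frac32\max\{Nf(S),10L\}$ has probability at most $e^{-L}$.

There are at most $2\log_2^2n\le n^2$ bad events in all, so their total probability is at most $\delta/2$. Suppose that none occurs and that Line 7 returns $S$. Since $\lambda\le1$,
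$$\mathrm{Cov}_{\mathcal R^c}(S)\ge6k\lambda\ge6k\lambda^t>15L.$$
Hence $\mathrm{Cov}_{\mathcal R^c}(S)<\frac32Nf(S)$, and
$$N\rho<2k\lambda\le\tfrac13\mathrm{Cov}_{\mathcal R^c}(S)<\tfrac12Nf(S).$$
It follows that $\mu\le f(S)+\rho\le\frac32f(S)$, which proves the second claim.

The first claim follows because $2/3>1-1/e$, and because D-SSA$(\epsilon,\delta/2)$ returns a $(1-1/e-\epsilon)$-approximation with probability at least $1-\delta/2$ [1]. ∎

### Proof of Theorem 2

Let $S_0$ be as in Definition 2, and let $j=\lceil2s\ln n\rceil$, so that $j\le H\le k$. Call an RR set *inner* if $S_0$ covers it, and *outer* otherwise.

*The set $S_0$ is nearly optimal.* Assign each outer RR set covered by $S_k^*$ to the first node of $S_k^*$ that it contains. Let $p_1,\dots,p_k$ be the probabilities of the resulting classes. By convexity,
$$k\Big(\sum_ip_i/k\Big)^t\le\sum_ip_i^t\le\kappa_t(S_0).$$
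Thus $\sum_ip_i\le\beta\mu$, and $f(S_0)\ge(1-\beta)\mu$.

*The check point.* Write $y=\beta N\mu/k$ and $x=ky^t/t!$. Let $N$ be the least power of two with $x\ge2H$. Then $N\ge2$, and
$$y<2\,(2\,t!\,H/k)^{1/t}\le1/44.\tag{3}$$
As $\mu\ge k/n$, we have $N\le23n\le n^2$, so $N$ is a check point. Since $2\,t!\le t^t$, inequality (3) shows that $2N=2ky/(\beta\mu)$ is at most the claimed bound. It also gives
$$16tx\le ky=\beta N\mu.\tag{4}$$
It remains to show that the test for $t$ succeeds at this check point.

*Outer collisions.* Let $Z$ be the maximum number of disjoint $t$-collisions among the outer members of $\mathcal R$, and define $Z^c$ likewise for $\mathcal R^c$. We have $\binom Nt\kappa_t(S_0)\le x$. For $z=\lceil e^2x\rceil$, a union bound over families of $z$ disjoint groups gives
$$\Pr[Z\ge z]\le x^z/z!\le e^{-z}\le e^{-L}.$$
So $Z,Z^c\le7.4x$, except with probability $2e^{-L}$.

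*Greedy covers most inner samples.* Let $u_i$ be the number of inner members of $\mathcal R$ left uncovered after $i$ greedy steps. Let $b_i$ be the number of outer members newly covered at step $i$. Some node of $S_0$ would gain at least $u_{i-1}/s$ at that step, so
$$u_i\le(1-1/s)\,u_{i-1}+b_i .$$
The $b_i$ outer samples share a node, and different steps cover different samples. Hence $\sum_i\lfloor b_i/t\rfloor\le Z$, and
$$u_j\le e^{-j/s}N+j(t-1)+tZ\le t(j+Z)\le8tx .$$

*From the sample to the distribution.* For a set $T$ of $j$ nodes, let $q(T)$ be the probability that an RR set is inner and avoids $T$. If $Nq(T)\ge16tx$, then by (1) the probability that $\mathcal R$ has at most $8tx$ such members is at most $e^{-2tx}\le e^{-H}$. There are at most $n^j=e^{H-L}$ sets $T$. So, except with further probability $e^{-L}$, the first $j$ greedy nodes form a set $T\subseteq\hat S_k$ with $Nq(T)<16tx$.

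*The test.* Let $Y$ be the number of inner members of $\mathcal R^c$ that avoid $\hat S_k$. By (1), $Y\le24tx$ except with probability $e^{-L}$. Each collision counted in $W_t$ either contains such a member or is entirely outer. Therefore $W_t\le Y+Z^c$, and
$$tW_t+L\le24t^2x+7.4tx+x/2\le28t^2x .$$
By (3), $\lambda\le(476t^2)^{1/t}y\le44y\le1$. Hence $6k\lambda\le264ky=0.264N\mu$.

By (4), $Nf(\hat S_k)\ge Nf(S_0)-16tx\ge(1-2\beta)N\mu$, and also $N\mu\ge10L$. So (1) gives $\mathrm{Cov}_{\mathcal R^c}(\hat S_k)\ge0.49N\mu$, except with probability $e^{-L}$. Both conditions in Line 7 then hold. The total failure probability is at most $5e^{-L}\le\delta$. ∎

### Proof of Lemma 4

*The graphs.* Take $F$, $K$ candidates, $20Q$ *targets*, and enough isolated nodes to reach $n$. Each candidate $v$ has an edge of weight $p_v$ to every target, so its influence is $1+20Qp_v$. Every set $S$ of at most $k$ nodes satisfies
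$$\mathbb I(S)\le2Q+20Q\sum_{v\in S}p_v,\tag{5}$$
where the sum is over the candidates in $S$. The centers of the stars show that $\mathsf{OPT}_k\ge Q$.

Put
$$a=1/k,\qquad u=10^5a\,(k/s)^{1/t},\qquad J=\lfloor1/(20um)\rfloor .$$
Since $u\le10^5/\sqrt k$ and $k\ge k_0$, we have $um^2\le1$ and $J\ge1/(40um)$. Also $a/u\le10^{-5}$ and $k(a/u)^t\le10^{-10}s$.

Each $p_v$ will be one of the following:

- a *light* value $i\gamma a$, with $0\le i<t$;
- the *planted* value $a$;
- a *heavy* value $ui^2$, with $1\le i\le m$.

*Matching moments.* Let $\mathcal X$ be the set of the $t+m$ light and heavy values, with Lagrange basis polynomials $\ell_x$. Define a signed measure $\sigma$ by $\sigma(a)=2k$ and $\sigma(x)=-2k\,\ell_x(a)$ for $x\in\mathcal X$. By Lagrange interpolation, its moments $\sigma_d=\int p^d\,d\sigma$ vanish for $0\le d<t+m$.

For light $x$, each of the $t-1$ light factors of $|\ell_x(a)|$ is at most $1/\gamma$, and each heavy factor is at most $1$. For $x=ui^2$, each of the $t$ light factors is at most $a/(ui^2)$. The product of the heavy factors is then at most
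$$\prod_{h\le m,\,h\ne i}\frac{h^2}{|h^2-i^2|}=\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le2 .$$
Thus
$$|\sigma(x)|\le2k\gamma^{1-t}\ \text{ for light }x,\qquad |\sigma(ui^2)|\le4k\,(a/u)^t\,i^{-2t}.\tag{6}$$
It follows that $|\sigma|$ has total mass at most $6kt\gamma^{1-t}\le K/2$, and that
$$\int p^t\,d|\sigma|\le2ka^t\,(1+t^{t+1}\gamma+2m)\le8mka^t.\tag{7}$$

The positive and negative parts $\sigma_+$ and $\sigma_-$ have equal mass. Add the same atom at $0$ to $\sigma_+/K$ and to $\sigma_-/K$, to obtain probability distributions $\pi_1$ and $\pi_0$. Then $\pi_1-\pi_0=\sigma/K$. Moreover $\pi_1(0)\ge1/2$, $\pi_1(a)=2k/K\le\gamma/2$, and $\pi_0(a)=0$. In *world $b$*, for $b\in\{0,1\}$, draw the weights $p_v$ independently from $\pi_b$.

By (6), in either world the expected number of heavy candidates is at most $10^{-9}s$. Their expected total weight is at most $4(a/u)^{t-1}\sum_ii^{-2}\le7\cdot10^{-5}$. Any $k$ light candidates have total weight at most $t\gamma\le0.01$.

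*The worlds are indistinguishable.* An RR set depends on the weights only if its source is a target. Record the candidates in the first $J$ such RR sets as a $J\times K$ binary matrix. Its columns are independent. Given $p_v$, the entries of column $v$ are independent Bernoulli$(p_v)$ variables.

Expand each $p^r(1-p)^{J-r}$ in powers of $p$, and sum over column patterns and over columns. The total variation distance between the laws of the matrix in the two worlds is at most
$$\sum_{r}\binom Jr\Big|\int p^r(1-p)^{J-r}\,d\sigma\Big|\le\sum_{d\ge t+m}\binom Jd2^d\,|\sigma_d| .$$
By (7), $|\sigma_{t+h}|\le8mka^t(um^2)^h$. Also $2Jum^2\le m/10$ and $2Ja\le a/u$. The distance is therefore at most
$$8mk\,(2Ja)^t\sum_{h\ge m}\frac{(m/10)^h}{h!}\le8m\cdot10^{-10}s\sum_{h\ge m}3^{-h}<0.01,$$
where the last step uses $s\le e^m$.

Let $N=\lfloor Jn/(2000Q)\rfloor$. Let $\mathcal E$ be the event that the algorithm stops within $N$ RR sets, of which at most $J$ have a target as their source. This event, and the output on it, are functions of the matrix and of randomness independent of the weights. Hence $\Pr_0[\mathcal E]\le\Pr_1[\mathcal E]+0.01$.

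*Stopping early fails in world 1.* Let $\hat S$ be the output on $\mathcal E$, and the empty set otherwise. Planted candidates with a nonzero column have expected total weight at most $2ka\cdot Ja\le10^{-6}$. Given the matrix, a candidate with a zero column is planted with probability at most $\pi_1(a)/\pi_1(0)\le\gamma$. The planted members of $\hat S$ with a zero column therefore have expected total weight at most $k\gamma a\le10^{-5}$.

So the planted and heavy members of $\hat S$ have expected total weight at most $10^{-4}$. By Markov's inequality and (5), $\mathbb I(\hat S)\le3Q$ with probability at least $0.99$.

On the other hand, by (1), at least $k$ candidates are planted with probability at least $0.99$. In that case $\mathsf{OPT}_k\ge(1-1/e)\,20Q>12Q$. Reliability now gives $\Pr_1[\mathcal E]\le0.12$.

*World 0.* We have $\Pr_0[\mathcal E]\le0.13$. Among $N$ RR sets, the expected number with a target as source is at most $J/100$. By Markov's inequality, the algorithm therefore stops within $N$ RR sets with probability at most $0.14$.

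With probability at least $0.99$, there are fewer than $s$ heavy candidates and their total weight is at most $0.01$. Every such graph satisfies (b), and by (5) it satisfies (a). On at least one of them, the algorithm stops within $N$ RR sets with probability at most $0.14/0.99<0.2$. Since $J\ge k^{1-1/t}s^{1/t}/(4\cdot10^6m)$ and $m\le3\ln2s$, this proves (c). ∎

### Proof of Theorem 3

Apply Lemma 4 with $\gamma=(\beta/40)^t/(26\,t^{t+1})$. Let $F$ be a single star on $Q=C_t\varrho k$ nodes, and let $n=\varrho Q$. For large $C_t$ we have $K\le Q$, so $n\ge21Q+K$. By (a), $1/\varrho\le\mu\le3/\varrho$ and $n/Q\ge1/\mu$. The sample bound then follows from (c).

It remains to check saturation. Let $S_0$ consist of the center of the star and the heavy candidates, so that $|S_0|\le s$. Using $(1+z)^t\le2^t(1+z^t)$ and $K\le13kt\gamma^{1-t}$,
$$\sum_{v\notin S_0}\mathbb I(v)^t\le2^tn+K\,(40t\gamma Q/k)^t\le2^t\varrho Q+\tfrac12\,k\,(\beta Q/k)^t .$$
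For large $C_t$ we have $(Q/k)^{t-1}\ge2\varrho(2/\beta)^t$, so the first term is at most the second. Since $Q\le\mathsf{OPT}_k$, condition (2) holds. ∎

### Proof of Theorem 4

Suppose first that (2) holds for some $s,t$ with $k^{1-1/t}s^{1/t}\le M$. Then $t\le\tau$ and $s\le k^{1-2/\tau}$. As $H=O(s\log^2n)$, the assumption on $k$ lets us apply Theorem 2. This gives (i).

Assume now that there is no such pair. Put $A=\mathsf{OPT}_k/k\ge1$ and $r_0=(2/\beta)^\tau(1+\log_2n)$. Let $t_0\le\tau$ be the least integer $t_0\ge2$ with $k^{1-1/t_0}\ge M$.

*A populous scale for each order.* For $2\le h<t_0$, condition (2) fails with order $h$ and $s_h=\lfloor k(M/k)^h\rfloor\ge1$. Group the nodes of rank greater than $s_h$ by dyadic ranges of influence. Some range $[x_h,2x_h)$, with $x_h\ge1$, contributes at least a $1/(1+\log_2n)$ share of the sum in (2). This range contains a node of rank greater than $s_h$, so $n_G(x_h)\ge s_h+1$. Hence
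$$n_G(x_h)\ge k\,(A/x_h)^h/r_0\qquad\text{and}\qquad n_G(x_h)\ge k\,(M/k)^h.\tag{8}$$
Put $x_1=1$. The first inequality also holds for $h=1$, because $n\ge kA$.

*The parameters.* Let $t$ be the least index in $[2,t_0)$ with $x_t>A$, or let $t=t_0$ if there is none. Then $x_{t-1}\le A$. Put
$$\gamma=10^{-5}\,t^{-t-1}\,\frac{x_{t-1}}A,\qquad s=\begin{cases}k\,\max\{A/x_t,\ M/k\}^t&\text{if }t<t_0,\\ 1&\text{if }t=t_0.\end{cases}$$
In both cases $1\le s\le k$ and $k^{1-1/t}s^{1/t}\ge M$. By (8), $K=O_\tau(r_0\,n_G(x_{t-1}))$. If $t<t_0$, then also $s\le r_0\,n_G(x_t)$.

Build $F$ from stars with $\lceil\mathbb I(v_1)\rceil,\lceil\mathbb I(v_2)\rceil,\dots$ nodes, truncating the last star so that the total is $Q=\lceil\mathsf{OPT}_k\rceil$. By subadditivity of influence, at most $k$ stars are needed. Apply Lemma 4 with $n'=\max\{n,21Q+K\}=O_\tau(r_0n)$ nodes, to obtain $G'$. Parts (a) and (c) give the claimed optimum and sample bound, since $n'/Q\ge1/(2\mu)$.

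*Domination.* Let $r=C_\tau\ln^2n$. For $x\le1$, we have $n_{G'}(rx)\le n'\le rn=r\,n_G(x)$. For $x>1$, only three kinds of nodes can have influence at least $rx$.

- *Centers of stars.* The $i$-th center has influence at most $2\,\mathbb I(v_i)$, so at most $n_G(x)$ centers qualify.
- *Light candidates.* These have influence at most $2x_{t-1}$, so they qualify only if $x\le x_{t-1}$. Their number is then $O_\tau(r_0\,n_G(x))$.
- *Heavy candidates.* These exist only if $t<t_0$. Since $(k/s)^{1/t}\le x_t/A$, they have influence $O(x_t\log^2n)$, so they qualify only if $x\le x_t$. Their number is then at most $r_0\,n_G(x)$.

Adding the three counts gives $n_{G'}(rx)\le r\,n_G(x)$. ∎

### Proof of Theorem 5

Let $D$ be the distribution of RR sets of $G$. Put $\eta=\min\{1,20\mu\}$, so that $\mu\le\eta/4$, and put $N=\lfloor\sqrt k/(10\eta)\rfloor$. Draw $P_1,\dots,P_k$ independently from $D$. Define a distribution $D'$ as follows. With probability $\eta$, return $P_i$ for a uniform index $i$. Otherwise, return a fresh sample from $D$. Taking one node from each $P_i$ shows that the optimum under $D'$ is at least $\eta$.

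Consider $N$ draws from $D'$. Some index is used twice with probability at most $(N\eta)^2/(2k)\le0.005$. For $k\ge k_0$, more than $k/40$ indices are used with probability at most $0.005$.

Condition on any pattern of indices in which neither event occurs. Averaged over the $P_i$, the $N$ draws are then independent samples from $D$. The unused $P_i$ are independent of them.

Let $\xi$ be the probability that the algorithm stops within $N$ RR sets on $G$. Under our conditioning it also stops within $N$ draws with probability $\xi$, and its output $\hat S$ is independent of the unused $P_i$. It covers each of them with probability at most $\mu$. By Hoeffding's inequality, it covers at most $(\mu+1/40)k$ of them, except with probability $e^{-k/800}\le0.01$. The value of $\hat S$ under $D'$ is then at most
$$(1-\eta)\mu+\eta\,(\mu+1/20)\le0.3\,\eta<\eta/3 .$$

On average over $D'$, the algorithm thus fails with probability at least $\xi-0.02$. As it is distribution-free, $\xi\le0.12$. Finally, $\sqrt k/(10\eta)\ge\sqrt k/(200\mu)$. ∎
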